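# Conservative Bandits on Every Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative bandit algorithm keeps its cumulative reward above a fixed fraction of the reward of a default arm. This lets it save during good periods and then lose everything in a short one. We study the stronger requirement that the guarantee hold, with probability one, on every window of time. For any family of window lengths and tolerances we determine the minimax regret up to logarithmic factors. The upper bound holds against adaptive adversaries and the lower bound holds for Bernoulli arms. A sharp threshold follows: over $n$ rounds, windows of length $\log(n)/(2d)$ can be protected without changing the exponent of the regret, and windows shorter by a constant factor cannot. Here $d$ is an explicit relative entropy. For a cap on the drawdown we find the minimax regret up to constant factors, and its exact leading constant in the limit of small tolerance.

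## 1 Introduction

Quillmart, an imaginary online shop, has run a conservative bandit algorithm for a year. The algorithm promised that revenue since launch would never fall more than 10% below what the old website would have earned, and it has done much better than that. Then customer tastes change. For a week the shop earns almost nothing while the algorithm keeps showing last year's best page. The owner learns that no promise was broken, because the year's gains cover the week's losses. But those gains have been spent, and this week's bills are due. She wants a promise about *every* week, and perhaps a looser one about every day and a tighter one about every quarter.

Wu, Shariff, Lattimore and Szepesvári (2016) introduced conservative bandits with this need for operating cash in mind, but their constraint only covers periods that begin at round one. It is not clear that the stronger promise is compatible with learning. Restarting a conservative algorithm every week discards what has been learned, and bandit algorithms cannot in general have small regret on all intervals (Daniely et al., 2015).

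We determine what the promise costs. Suppose there are $K$ alternative arms, the default pays $\mu$, and the tolerated loss per round is $\varepsilon=\alpha\mu$. Our contributions are as follows.

**(i)** The minimax regret of protecting all windows of length $w$ is, up to logarithmic factors and truncation at $n$,
$$
\sqrt{Kn}+\frac K\varepsilon+\frac{n}{\varepsilon w}\,e^{-w\,\mathrm{kl}(\mu-\varepsilon,\mu)} .
$$
This holds both for adversarial rewards and for Bernoulli rewards.

**(ii)** A family of such constraints costs only as much as its most expensive member, again up to logarithms. Given a regret target, one algorithm satisfies every constraint affordable at that target.

**(iii)** For fixed $K$ and $\alpha$, the window length at which the regret exponent starts to exceed $1/2$ is asymptotic to $\log(n)/(2\,\mathrm{kl}(\mu-\varepsilon,\mu))$. For $\mu=1/2$ and $\alpha=0.1$ this is about $100\log n$ rounds.

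**(iv)** If the budget of Wu et al. is capped at $B$, we determine the minimax regret against adaptive adversaries up to constants, for all $n$, $K$, $B$ and $\alpha\le1/2$. The case $B=\infty$ answers their question about the adversarial penalty, which is linear in $1/\alpha$ up to a logarithm.

**(v)** As $\varepsilon\to0$ with $\varepsilon B$ fixed, the optimal long-run regret per round $\rho$ obeys the exact law
$$
\frac{\rho-\varepsilon}{\log\rho-\log\varepsilon}=(1+o(1))\,\frac{\mu(1-\mu)}{2B},
$$
whatever the number of arms.

### 1.1 Previous Work

For adversarial rewards, Wu et al. (2016) pay an additive penalty of order $K/\varepsilon^2$, up to logarithms, to protect the periods that start at round one. Their stochastic results have been extended to linear bandits (Kazerouni et al., 2017), reinforcement learning (Garcelon et al., 2020; Yang et al., 2022) and realized rewards (Du et al., 2021). Lattimore (2015) studies the trade-off between the total regrets to different arms. Müller et al. (2025) and Hu et al. (2026) obtain small expected total regret to a baseline that plays every arm. All of these constraints allow unlimited saving.

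Per-round constraints (e.g., Li et al., 2023) forbid saving, but they concern mean rewards in a stationary environment. The sliding-window constraints of Hosseini et al. (2026) restrict the sequence of actions, whereas ours restrict the rewards received.

With full information, Even-Dar et al. (2008) keep the regret to a fixed comparator constant. The closest antecedent of our exponential trade-off is due to Kapralov and Panigrahy (2011), who trade regret against exponentially small loss and also consider windows. Their guarantees concern expected payoff. We know of no earlier bounds for realized rewards on every window under bandit feedback.

We borrow several ideas.

- Reading a strategy off the differences of a potential goes back to Cover (1965).
- Reducing exposure as a drawdown grows is classical in portfolio theory (Grossman and Zhou, 1993).
- Paying for importance weighting with a negative regret term follows Agarwal et al. (2017) and Dann et al. (2023).
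- Capped budgets and their exponents are familiar from queueing theory (Kelly, 1996).

## 2 Conservative Bandits on Every Window

There are $n\ge2$ rounds and arms $0,\dots,K$, with $K\ge1$. As in the adversarial model of Wu et al., arm $0$ pays a known constant $X_{t,0}=\mu\in(0,1)$. The rewards $X_{t,i}\in[0,1]$ of the other arms may depend on the past, but not on the learner's randomization in round $t$. The learner plays $I_t$ and observes $X_{t,I_t}$. We write
$$
R_n=\max_i\sum_{t=1}^n(X_{t,i}-X_{t,I_t}),\qquad
\bar R_n=\max_i\,\mathbb E\sum_{t=1}^n(X_{t,i}-X_{t,I_t}).
$$
Minimax statements refer to $\bar R_n$. In a *Bernoulli bandit*, arms $1,\dots,K$ give independent Bernoulli rewards with fixed means.

Unless stated otherwise, constants depend only on $\mu$. This includes those hidden in $\lesssim$ and $\asymp$. Tolerances satisfy $\varepsilon=\alpha\mu$ with $0<\alpha\le1/2$.

### 2.1 The Constraints

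The *shortfall* between rounds $s$ and $t$ is $S(s,t)=\sum_{v=s+1}^t(\mu-X_{v,I_v})$. The **window constraint** $(w,\varepsilon)$, for $w\le n$, is
$$
S(s,s+w)\le\varepsilon w\qquad\text{for all }0\le s\le n-w. \tag{1}
$$
The **drawdown constraint** $(B,\varepsilon)$, for $0<B\le\infty$, is
$$
S(0,t)\le\varepsilon t\quad\text{and}\quad S(s,t)\le B+\varepsilon(t-s)\qquad\text{for all }s<t\le n. \tag{2}
$$
Both must hold with probability one in every environment.

With $B=\infty$, (2) is the constraint of Wu et al. For finite $B$, define the *drawdown*
$$
x_0=B,\qquad x_t=(x_{t-1}-\varepsilon+\mu-X_{t,I_t})_+ .
$$
Unrolling the recursion shows that (2) is equivalent to $x_t\le B$ for all $t$. Thus $B-x_t$ is a budget that starts empty and cannot exceed $B$.

### 2.2 The Quantities That Set the Price

Let $\zeta=\mu-Y$ with $Y\sim\mathrm{Bernoulli}(\mu)$. This is the shortfall of a noisy arm that is as good as the default on average. Put
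$$
\sigma^2=\mu(1-\mu),\qquad M(\theta)=\mathbb Ee^{\theta\zeta},\qquad a(\theta)=\frac{\log M(\theta)}{\theta}.
$$
The function $a$ is smooth on $[0,\infty)$, has positive derivative, and increases from $0$ to $\mu$. Also $a'(0)=\sigma^2/2$. Define $\theta_\varepsilon$ by $a(\theta_\varepsilon)=\varepsilon$ and put $\bar\theta=\theta_{\mu/2}$. Then $\theta_\varepsilon\asymp\varepsilon$.

Let $r$ be the inverse of the decreasing function
$$
F(c)=\int_0^\infty\frac{dv}{(c+v)(1+v)}=\frac{\log c}{c-1},
$$
with $r(\infty)=0$. For $b\neq1$, the number $z=b\,r(b)$ solves $z-\log z=b-\log b$ and lies on the other side of $1$ from $b$. Hence
$$
r(b)\asymp e^{-b}\quad(b\ge1),\qquad r(b)\asymp\frac{\log(e/b)}{b}\quad(b\le1). \tag{3}
$$
In particular, for every constant $C$,
$$
b'\ge\max\{b/2,\ b-C\}\quad\Longrightarrow\quad r(b')\lesssim r(b). \tag{4}
$$

## 3 The Capped Budget

### 3.1 A Naive Algorithm

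The obvious strategy follows a standard bandit algorithm whenever the budget permits and plays the default otherwise. With a cap, this invites the following attack. The adversary lets one arm build a large lead, so that the bandit algorithm keeps proposing it. It then empties the budget. From then on it pays $0$ when the arm is permitted and $1$ when it is blocked. The arm is excellent on average, and the learner collects none of its rewards.

The remedy is to slow down gradually and at random.

### 3.2 Throttle

For a convex nondecreasing function $\phi$, define
$$
u(y)=\phi(y+\mu)-\phi(y+\mu-1),\qquad H(y)=\mathbb E\phi(y+\zeta)-\phi(y).
$$
Then $0\le H\le(1-\mu)u$. By convexity,
$$
\phi(y+\mu-X)\le\phi(y)+H(y)-(X-\mu)u(y)\qquad\text{for }X\in[0,1], \tag{5}
$$
with equality for $X\in\{0,1\}$.

Suppose an arm with reward $X$ is played with probability $p$. The expected regret from skipping it is $(1-p)(X-\mu)$. By (5), the expected change of the potential contains the term $-pu(X-\mu)$. The two cancel for every $X$ when $p=1/(1+u)$.

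**Definition 1.** A triple $(\varepsilon,B,\phi)$ is a *$(\rho,\kappa)$-account* if $\phi$ is convex, nondecreasing, zero on $(-\infty,0]$, and satisfies
$$
\frac{H(y)}{1+u(y)}+\kappa u(y)\le\rho+\phi(y+\varepsilon)-\phi(y)\qquad\text{for }y\le B-\mu, \tag{6}
$$
$$
\phi(y+\varepsilon)-\phi(y)\ge1\qquad\text{for }y>B-\mu. \tag{7}
$$

> **Algorithm 1: Throttle**
>
> **Input:** $\kappa>0$ and accounts $(\varepsilon_j,B_j,\phi_j)$. Set $x_j=B_j$ for every $j$.
>
> In each round $t$:
>
> 1. Set $y_j=x_j-\varepsilon_j$ for every $j$.
> 2. If $y_j+\mu>B_j$ for some $j$, the round is *forced*. Play arm $0$.
> 3. Otherwise the round is *free*. Set $p_t=1/(1+\sum_ju_j(y_j))$. Independently draw $J_t\sim q_t$ and $A_t\sim\mathrm{Bernoulli}(p_t)$. Play $J_t$ if $A_t=1$ and arm $0$ otherwise.
> 4. Set $x_j=(y_j+\mu-X_{t,I_t})_+$ for every $j$.

The distribution $q_t$ on $\{0,\dots,K\}$ is updated only in free rounds. It comes from mirror descent with regularizer $-2\sum_i\sqrt{q_i}$ (Audibert and Bubeck, 2009), a uniform start, learning rate $\eta=\kappa/\sqrt{K+1}$, and loss estimates
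$$
\hat\ell_{t,i}=\frac{A_t\mathbb 1\{J_t=i\}\,\ell_{t,i}}{p_tq_{t,i}},\qquad \ell_{t,i}=1-X_{t,i}.
$$

**Lemma 2.** *Suppose account $j$ is a $(\rho_j,\kappa)$-account. Then Throttle satisfies every drawdown constraint $(B_j,\varepsilon_j)$, and*
$$
\bar R_n\le\sum_j\bigl(\phi_j(B_j)+n\rho_j\bigr)+n\kappa+\frac{2(K+1)}\kappa .
$$
*Suppose also that $p_t\ge p_{\min}$ in free rounds, and let $L=\log((K+3)/\delta)$. With a different rule for $q_t$, the same bound holds for $R_n$ with probability $1-\delta$, with the last term replaced by $(4K+5)L/\kappa+L/p_{\min}$.*

So the prices of different accounts add, and $K$ does not multiply them. The next lemma supplies accounts.

**Lemma 3.** *There are constants $C_0,C_1$ with the following property. Let $\theta\in(0,\bar\theta]$, $\rho\in(0,1]$, $\kappa\ge0$ and $\varepsilon=a(\theta)+C_0\kappa\le2a(\theta)$. There is a $(\rho,\kappa)$-account $(\varepsilon,B',\phi)$ such that:*

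1. *$\phi(B')\lesssim\log(2/\rho)/\theta$, and $u(y)\lesssim1/\theta$ for $y\le B'$.*
2. *$B'\le B$ for every $B$ with $C_1\theta\,r(\theta B)\le\rho$.*
3. *If $\theta\to0$ with $c=\rho/\varepsilon$ fixed, then $\limsup\theta B'\le F(c)$.*

For the exact constant we consider sequences of problems with $\mu$ fixed and
$$
\varepsilon\to0,\qquad \frac{2\varepsilon B}{\sigma^2}\to b\in(0,\infty),\qquad \frac{\varepsilon^2n}{K+\log(1/\varepsilon)}\to\infty. \tag{8}
$$

**Theorem 4.** *Throttle with one suitably chosen account satisfies (2) and has the following guarantees.*

*(a) In every environment,*
$$
\bar R_n\lesssim\min\left\{n,\ \sqrt{Kn}+\frac{K+\log(1+\varepsilon n)}{\varepsilon}+n\varepsilon\,r(\theta_\varepsilon B)\right\}. \tag{9}
$$
*The high-probability variant satisfies this bound for $R_n$ with probability $1-\delta$, with $KL$ in place of $K$.*

*(b) Under (8), $\bar R_n\le(r(b)+o(1))\,n\varepsilon$.*

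By (3), the cap costs about $\varepsilon e^{-\theta_\varepsilon B}$ per round when $\theta_\varepsilon B\ge1$. For smaller caps it costs about $\log(e/(\theta_\varepsilon B))/B$ per round.

### 3.3 Other Learning Problems

The accounts use only the collected rewards, so they also apply to contextual bandits and episodic reinforcement learning when the default pays $\mu$.

Take one account with $\kappa=0$. Obtain $J_t$ from any algorithm whose sampling distribution is a function of its own past actions and observations. Assume its expected regret against adaptive adversaries is at most $\hat R_n$ at every stopping time bounded by $n$. When $A_t=1$, pass the round to this algorithm with probability $p_{\min}/p_t$, where $p_{\min}\gtrsim\varepsilon$ by Lemma 3.

Every free round is then passed on with probability $p_{\min}$, independently of the proposal and the rewards. The proposals therefore have expected regret at most $\hat R_n/p_{\min}$ over the free rounds. Inequality (10) in Appendix A bounds the total by $\phi(B')+n\rho+\hat R_n/p_{\min}$. Thus the same long-run price suffices for every such problem with $\hat R_n=o(n)$.

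## 4 All Windows at Once

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Define the *price* of a window constraint by
$$
P(w,\varepsilon)=\frac K\varepsilon+\frac n{\varepsilon w}\exp\bigl(-w\,\mathrm{kl}(\mu-\varepsilon,\mu)\bigr).
$$

**Theorem 5.** *For every $R\ge\sqrt{Kn}$ there is a learner, depending only on $n,K,\mu$ and $R$, with $\bar R_n\lesssim R\log^3n$ and the following property. For all pairs $(w,\varepsilon)$ with $P(w,\varepsilon)\le R$ simultaneously,*
$$
S(s,t)\le\varepsilon(t-s)\qquad\text{whenever }t-s\ge w\text{ or }s=0 .
$$

**Corollary 6.** *There is a learner with $\bar R_n\lesssim\sqrt{Kn}\log^3n$ whose shortfall on every window, of every length $w$, is at most $\sqrt{w\log n}+2w\sqrt{K/n}$ with probability one.*

To see this, take $R=4\sqrt{Kn}$ and $\varepsilon=\sqrt{K/n}+\sqrt{\log(n)/(4w)}$. If $\varepsilon\le\mu/2$, Pinsker's inequality gives $P(w,\varepsilon)\le R$. Otherwise the shortfall is at most $\mu w\le2\varepsilon w$.

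## 5 Lower Bounds on the Regret

**Theorem 7.** *Suppose a learner satisfies (1), even if only on the disjoint windows $s=0,w,2w,\dots$. Then in some Bernoulli bandit*
$$
\bar R_n\gtrsim\frac{\min\{n,\ \sqrt{Kn}+P(w,\varepsilon)\}}{\log^{3/2}n}.
$$

**Theorem 8.** *For every learner satisfying (2), some adaptive adversary makes $\bar R_n$ at least a constant times the right-hand side of (9). Under (8), some adaptive adversary forces $\bar R_n\ge(r(b)-o(1))\,n\varepsilon$.*

Theorems 4 and 8 match. The equation $F(\rho/\varepsilon)=2\varepsilon B/\sigma^2$ rearranges to the law in the introduction. Theorems 5 and 7 give the following.

**Corollary 9.** *For any family $\mathcal W$ of window constraints, the minimax regret is*
$$
\min\Bigl\{n,\ \sqrt{Kn}+\sup_{(w,\varepsilon)\in\mathcal W}P(w,\varepsilon)\Bigr\}
$$
*up to powers of $\log n$, for adversarial and for Bernoulli rewards. In particular, fix $K$, $\mu$, $\varepsilon$ and $\beta>0$, and let $w=\lceil\beta\log(n)/\mathrm{kl}(\mu-\varepsilon,\mu)\rceil$. The minimax regret under (1) is*
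$$
n^{\max\{1/2,\ 1-\beta\}+o(1)}.
$$

**Remark 10.** The logarithmic threshold fails if the default's reward can vary and is seen only when played. Let arm $1$ pay $1/2$ and let the default pay $0$, except possibly in one window where it pays $1$. Suppose a learner earns a fraction $1-\alpha>1/2$ of the default's reward on each window with probability at least $1/2$. It must then try the default in each window with probability at least $1/2$, even when there is no exceptional window. Its regret is at least $\lfloor n/w\rfloor/4$.

## 6 Conclusion

A conservative guarantee can be enforced on every window of logarithmic length, against an adaptive adversary, with nearly the regret of unconstrained learning. We have located the threshold and determined the price below it.

Three questions remain. Can the logarithmic gaps in Corollary 9 be closed? What is the exact constant in regime (8) for oblivious adversaries? What is the full trade-off for the unobserved default of Remark 10?

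## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- Y. Du, S. Wang, L. Huang. A one-size-fits-all solution to conservative bandit problems. AAAI, 2021.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric, M. Pirotta. Conservative exploration in reinforcement learning. AISTATS, 2020.
- S. Grossman, Z. Zhou. Optimal investment strategies for controlling drawdowns. *Mathematical Finance*, 1993.
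- S. M. H. Hosseini, Y. Abbasi-Yadkori, S. Vakili. Linear bandits under exact sliding-window constraints. arXiv:2610.08745, 2026.
- T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026.
- M. Kapralov, R. Panigrahy. Prediction strategies without loss. NIPS, 2011.
- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, B. Van Roy. Conservative contextual linear bandits. NIPS, 2017.
- F. Kelly. Notes on effective bandwidths. In *Stochastic Networks: Theory and Applications*, 1996.
- T. Lattimore. The Pareto regret frontier for bandits. NIPS, 2015.
- T. Lattimore, Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- D. Li, R. Huang, C. Shen, J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. ICML, 2023.
- A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: Regret minimization versus minimax play. ICML, 2025.
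- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NIPS, 2015.
- Y. Wu, R. Shariff, T. Lattimore, Cs. Szepesvári. Conservative bandits. ICML, 2016.
- Y. Yang et al. A reduction-based framework for conservative bandits and reinforcement learning. ICLR, 2022.
- A. Zubkov, A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 2013.

# Appendix

## A Proof of Lemma 2

Forced rounds do not increase any $x_j$. After a free round, $x_j\le(y_j+\mu)_+\le B_j$. So the constraints hold.

Let $\Phi_t=\sum_j\phi_j(x_j)$ after round $t$, let $\rho=\sum_j\rho_j$, and fix an arm $i$. In a forced round no term of $\Phi$ increases, and by (7) one term falls by at least $1$. Hence $X_{t,i}-X_{t,I_t}+\Phi_t-\Phi_{t-1}\le0$.

In a free round, write $u=\sum_ju_j(y_j)=1/p_t-1$, $H=\sum_jH_j(y_j)$ and $g=X_{t,J_t}-\mu$. By (5),
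$$
\Phi_t\le\sum_j\phi_j(y_j)+A_t(H-ug).
$$
Since $p_t\le1/(1+u_j(y_j))$ for each $j$, (6) gives
$$
\sum_j\phi_j(y_j)\le\Phi_{t-1}+\rho-p_tH-\kappa u.
$$
Adding $X_{t,i}-X_{t,I_t}=X_{t,i}-\mu-A_tg$ and rearranging yields
$$
X_{t,i}-X_{t,I_t}+\Phi_t-\Phi_{t-1}\le\rho+\kappa-\frac\kappa{p_t}+\Bigl(\frac{A_t\ell_{t,J_t}}{p_t}-\ell_{t,i}\Bigr)+(p_t-A_t)v_t, \tag{10}
$$
where $v_t=(1-\mu)/p_t-H\in[0,1/p_t]$ is predictable. Below, sums over $t$ range over free rounds.

**Expectation.** For nonnegative loss estimates, the standard mirror descent bound (Lattimore and Szepesvári, 2020, Chapter 28) is
$$
\sum_t\bigl(\langle q_t,\hat\ell_t\rangle-\hat\ell_{t,i}\bigr)\le\frac{2\sqrt{K+1}}\eta+\eta\sum_{t,k}q_{t,k}^{3/2}\hat\ell_{t,k}^2 .
$$
Here $\langle q_t,\hat\ell_t\rangle=A_t\ell_{t,J_t}/p_t$ and $\hat\ell_t$ is unbiased. The sum over $k$ has conditional mean at most $\sqrt{K+1}/p_t$. So the terms in large parentheses in (10) have expected sum at most $2(K+1)/\kappa+\kappa\,\mathbb E\sum_t1/p_t$. The last term of (10) has mean zero. Summing (10) and using $\Phi_n\ge0$ proves the first bound.

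**High probability.** Use exponential weights with rate $\eta=\kappa/(2K+2)$ and the estimates of Neu (2015),
$$
\hat\ell_{t,k}=\frac{A_t\mathbb 1\{J_t=k\}\ell_{t,k}}{p_tq_{t,k}+\eta/2}.
$$
They satisfy $q_{t,k}\hat\ell_{t,k}^2\le\hat\ell_{t,k}/p_t$ and
$$
\frac{A_t\ell_{t,J_t}}{p_t}=\langle q_t,\hat\ell_t\rangle+\frac\eta{2p_t}\sum_k\hat\ell_{t,k}.
$$
The usual bound $\log(K+1)/\eta+\frac\eta2\sum_{t,k}q_{t,k}\hat\ell_{t,k}^2$ for exponential weights therefore gives
$$
\sum_t\Bigl(\frac{A_t\ell_{t,J_t}}{p_t}-\hat\ell_{t,i}\Bigr)\le\frac L\eta+\eta\sum_{t,k}\frac{\hat\ell_{t,k}}{p_t}.
$$

Lemma 1 of Neu (2015) states that, for predictable weights $\beta_{t,k}\in[0,\eta]$, we have $\sum_{t,k}\beta_{t,k}(\hat\ell_{t,k}-\ell_{t,k})\le L$ with probability at least $1-e^{-L}$. It applies here by treating $A_t=0$ as an extra arm. Use it with $\beta_{t,k}=\eta\mathbb 1\{k=i\}$ for each $i$, and with $\beta_{t,k}=\eta p_{\min}/p_t$. For all $i$, this gives
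$$
\sum_t\Bigl(\frac{A_t\ell_{t,J_t}}{p_t}-\ell_{t,i}\Bigr)\le\frac{2L}\eta+\frac L{p_{\min}}+\frac\kappa2\sum_t\frac1{p_t}.
$$

Finally, $e^{-z}\le1-z+z^2/2$ for $z\ge0$, so $e^{\kappa(p_t-A_t)v_t}$ has conditional mean at most $e^{\kappa^2/(2p_t)}$. With probability at least $1-e^{-L}$,
$$
\sum_t(p_t-A_t)v_t\le \frac L\kappa+\frac\kappa2\sum_t\frac1{p_t}.
$$
Take a union bound over these $K+3$ events and sum (10). ∎

## B Proof of Lemma 3

**Construction.** Let $k(\lambda)=(M(\lambda)-1)/\lambda$. This is a smooth bijection of $[0,\infty)$ with positive derivative and $k'(0)=\sigma^2/2$. Moreover,
$$
k(\theta)=\int_0^{a(\theta)}e^{\theta s}\,ds\le\varepsilon M(\bar\theta).
$$
For $v\ge0$, define $\lambda(v)$ by
$$
k(\lambda(v))=\bigl(1+\min\{v,1/\varepsilon\}\bigr)k(\theta).
$$
Then $\theta\le\lambda(v)\le\bar\lambda$, where $\bar\lambda=k^{-1}(k(\bar\theta)+M(\bar\theta))$ is a constant. Let $\gamma$ be the ratio of the minimum to the maximum of $k'$ on $[0,\bar\lambda]$. The mean value theorem gives
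$$
\lambda(v)\ge\theta(1+\gamma v)\qquad\text{for }v\le1/\varepsilon. \tag{11}
$$

Set $C_0=e^{\bar\lambda}$ and $c=\rho/\varepsilon$. Let $Q(x)=ce^{\theta x}$ for $x\le0$. Extend $Q$, on successive intervals of length two, by the delay equation
$$
Q'(x)=f(x-2)\,Q(x),\qquad f(x)=\lambda(U(x)),\qquad U=(Q-c)_+ .
$$
The functions $Q$, $U$ and $f$ are nondecreasing, and $\theta\le Q'/Q\le\bar\lambda$ everywhere. Define $\phi(x)=\int_{-\infty}^xU$. Let $x^*$ solve $U(x^*)=1/\varepsilon$ and put $B'=x^*+1$.

**The account inequalities.** If $y>B'-\mu$, then $y>x^*$, so (7) holds.

For (6), fix $y$ and put $\lambda=f(y-1)$. On $[y-1,y+1]$ we have $Q'/Q\le\lambda$. So for $|s|\le1$,
$$
|U(y+s)-U(y)|\le|Q(y+s)-Q(y)|\le Q(y)\,|e^{\lambda s}-1|.
$$
Since $\mathbb E\zeta=0$,
$$
H(y)=\mathbb E\int_0^\zeta\bigl(U(y+s)-U(y)\bigr)ds\le Q(y)\,\mathbb E\int_0^\zeta(e^{\lambda s}-1)\,ds=Q(y)k(\lambda).
$$
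Also $U(y-1)\le u(y)\le Q(y+1)\le C_0Q(y)$. The first of these inequalities gives $k(\lambda)\le(1+u(y))k(\theta)$. Therefore
$$
\frac{H(y)}{1+u(y)}+\kappa u(y)\le Q(y)\bigl(k(\theta)+C_0\kappa\bigr)\le Q(y)\int_0^\varepsilon e^{\theta s}ds\le\int_y^{y+\varepsilon}Q .
$$
Since $Q\le c+U$, the last integral is at most $\rho+\phi(y+\varepsilon)-\phi(y)$. This proves (6).

**Claim 1.** By (11) and the delay equation,
$$
\gamma\theta\,\phi(x^*)\le\int_0^{x^*}f=\log\frac{Q(x^*+2)}{Q(2)}\le2\bar\lambda+\log(1+1/\rho).
$$
For $x\le x^*+2$ we also have $Q(x)\le e^{2\bar\lambda}(c+1/\varepsilon)\lesssim1/\theta$. These two bounds give the claim.

**The capacity.** Substitute $v=U(x)$ and use $z\ge1+\log z$:
$$
\int_0^{1/\varepsilon}\frac{dv}{(c+v)\lambda(v)}=\int_0^{x^*}\frac{f(x-2)}{f(x)}dx\ge x^*-\int_0^{x^*}\log\frac{f(x)}{f(x-2)}dx .
$$
The last integral telescopes and is at most $2\log(\bar\lambda/\theta)$. With $s_\theta=1+2\log(\bar\lambda/\theta)$, (11) now gives
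$$
\theta B'\le\theta s_\theta+\int_0^{1/\varepsilon}\frac{\theta\,dv}{(c+v)\lambda(v)}\le\theta s_\theta+F(\gamma c). \tag{12}
$$

**Claim 2.** The function $\theta\,r(2\theta s_\theta)$ is continuous and positive on $(0,\bar\theta]$. By (3) it is of order one as $\theta\to0$, so it is bounded below. For $C_1$ large, the hypothesis $C_1\theta r(\theta B)\le\rho\le1$ therefore forces $B\ge2s_\theta$.

Since $\theta s_\theta\lesssim1$ and $\varepsilon\asymp\theta$, (4) gives
$$
r(\theta B-\theta s_\theta)\lesssim r(\theta B)\lesssim c/C_1.
$$
For $C_1$ large, the left side is at most $\gamma c$. Thus $F(\gamma c)\le\theta B-\theta s_\theta$, and (12) gives $B'\le B$.

**Claim 3.** As $\theta\to0$, we have $\theta s_\theta\to0$ and $\lambda(v)/\theta\to1+v$ for each $v$. By (11) and dominated convergence, the integral in (12) tends to $F(c)$. ∎

## C Proof of Theorem 4

**(a)** Let $\kappa=\min\{\sqrt{K/n},\ \varepsilon/C_2\}$ for a large constant $C_2$, and define $\theta$ by $a(\theta)=\varepsilon-C_0\kappa$. Then $\varepsilon\le2a(\theta)$, $\theta\ge\theta_\varepsilon/2\ge\kappa$ and $\theta_\varepsilon-\theta\lesssim\kappa$.

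Put $\tilde B=\min\{B,1/\kappa\}$. By (4) and (3),
$$
\theta r(\theta\tilde B)\lesssim\theta_\varepsilon r(\theta_\varepsilon\tilde B)\lesssim\varepsilon r(\theta_\varepsilon B)+\theta_\varepsilon e^{-\theta_\varepsilon/\kappa}\le\varepsilon r(\theta_\varepsilon B)+\kappa .
$$
Set $\rho=C_1\theta r(\theta\tilde B)+1/(\varepsilon n)$. If $\rho>1$, the right side of (9) is of order $n$. It then suffices to use capacity $0$, which forces the default in every round.

Otherwise Lemma 3 gives an account with $B'\le\tilde B\le B$, so (2) holds. Lemma 2 gives
$$
\bar R_n\lesssim\frac{\log(2\varepsilon n)}\varepsilon+n\rho+n\kappa+\frac K\kappa,
$$
which proves (9). For the high-probability bound, replace $K$ by $KL$ in $\kappa$ and use $1/p_{\min}\lesssim1/\varepsilon$.

**(b)** Fix $c>r(b)$. Take $\rho=c\varepsilon$, $\kappa=\sqrt{K/n}=o(\varepsilon)$ and $\theta$ as above. Then $\theta B\to b>F(c)$, so eventually $B'\le B$ by Lemma 3. Lemma 2 gives
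$$
\bar R_n\le cn\varepsilon+O\bigl(\sqrt{Kn}+\log(1/\varepsilon)/\varepsilon\bigr)=(c+o(1))n\varepsilon.
$$
Let $c$ decrease to $r(b)$. ∎

## D Proof of Theorem 5

Let $N=4+\log n$. For large constants $C_3$ and $C_4$, put
$$
\kappa=\frac K{C_3NR},\qquad\rho=\frac{C_4NR}n .
$$
If $\rho>1$, always play the default. Otherwise $R\le n$, and we run Throttle with one account from Lemma 3 for each $\theta$ in
$$
\Theta=\{\bar\theta(1-1/N)^j:j\ge0\}\cap[K/R,\infty).
$$
Its tolerance is $\varepsilon_\theta=a(\theta)+C_0\kappa$, which is at most $2a(\theta)$ for $C_3$ large.

We have $|\Theta|\lesssim N^2$, $\sum_{\theta\in\Theta}1/\theta\le NR/K$ and $\log(2/\rho)\lesssim N$. Lemma 2 therefore gives $\bar R_n\lesssim N^3R$.

Now fix $(w,\varepsilon)$ with $P(w,\varepsilon)\le R$. Put $\chi=w\,\mathrm{kl}(\mu-\varepsilon,\mu)\asymp\varepsilon^2w$. The concave function $w(\theta\varepsilon-\log M(\theta))$ vanishes at zero and has maximum $\chi$. Its maximizer $\theta^*$ satisfies $4\varepsilon\le\theta^*\le\theta_\varepsilon$, where the lower bound uses $(\log M)''\le1/4$.

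Since $\varepsilon\ge K/R$, some $\theta\in\Theta$ lies in $[(1-1/N)\theta^*,\theta^*]$. Put $B=w(\varepsilon-\varepsilon_\theta)$. By concavity, and because $\kappa\le\varepsilon/(C_3N)$,
$$
\theta B\ge(1-1/N)\chi-C_0\kappa\theta w\ge(1-2/N)\chi>0 .
$$

If $\chi>N$, then $\theta B\ge N-2$, so $\theta r(\theta B)\lesssim1/n$. If $\chi\le N$, then (4), (3) and $\chi\gtrsim n^{-2}$ give
$$
\theta r(\theta B)\lesssim\varepsilon r(\chi)\lesssim\frac{\varepsilon Ne^{-\chi}}\chi\lesssim\frac{Ne^{-\chi}}{\varepsilon w}\le\frac{NR}n .
$$
In both cases $C_1\theta r(\theta B)\le\rho$ for $C_4$ large, so this account has capacity at most $B$. It guarantees $S(0,t)\le\varepsilon_\theta t\le\varepsilon t$. For $t-s\ge w$ it guarantees
$$
S(s,t)\le w(\varepsilon-\varepsilon_\theta)+\varepsilon_\theta(t-s)\le\varepsilon(t-s).\qquad∎
$$

## E Proof of Theorem 7

Let $R$ be the supremum of the learner's $\bar R_n$ over Bernoulli bandits.

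**Step 1: the cost of learning.** This step follows Lattimore (2015) and Wu et al. (2016). Suppose $\mathbb ES(0,m)\le D$ whenever the default is optimal. We claim that
$$
R\gtrsim m\min\{1,K/D\}. \tag{13}
$$
We may assume $D\le R$, since $R$ is also such a bound.

Give all alternatives mean $\mu-\Delta$, where $\Delta=c_1\min\{1,K/D\}$ and $c_1$ is a small constant. Some arm $i$ is played at most $D/(K\Delta)$ times in expectation during the first $m$ rounds. If $D/(K\Delta)>m/4$, then $R\ge D>m\Delta/4$.

Otherwise, raise the mean of arm $i$ to $\mu+\Delta$. The relative entropy between the two laws of the first $m$ rounds is $O(D\Delta/K)=O(c_1)$. For $c_1$ small, their total variation distance is at most $1/4$. So in the new bandit, arm $i$ is played at most $m/2$ times in expectation, and $R\ge m\Delta/2$. This proves (13).

Apply (13) with $(m,D)=(n,R)$, and with $m=w\lfloor n/w\rfloor$ and $D=\varepsilon m$. We obtain
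$$
R\gtrsim\min\{n,\ \sqrt{Kn}+K/\varepsilon\}. \tag{14}
$$

**Step 2: the cost of bad luck.** Put $D=\varepsilon w$ and $\chi=w\,\mathrm{kl}(\mu-\varepsilon,\mu)$. Give all alternatives mean $\mu+\Delta\in(\mu,1)$.

Within a protected window, the running shortfall can never exceed $D$. If it did, then with positive probability the alternatives would pay $0$ for the rest of the window, violating (1).

Generate the rewards of successive non-default plays in the window from an i.i.d. sequence $Y_1,\dots,Y_w$. If $Y_1+\dots+Y_m<\mu m-D$, the learner must make fewer than $m$ such plays. Each default play costs $\Delta$, so for every $m\le w$,
$$
R\ge\lfloor n/w\rfloor\,\Delta\,(w-m+1)\;\mathbb P\{\mathrm{Bin}(m,\mu+\Delta)<\mu m-D\}. \tag{15}
$$

Let $D_0$ be a large constant. If $D\le D_0$, take $\Delta=(1-\mu)/2$ and $m=\lfloor D/\mu\rfloor+1$. Then $w-m+1\ge w/2$, and $m$ consecutive zeros have probability bounded below. So $R\gtrsim n$.

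If $D>D_0$, take $\Delta=1/D$ and
$$
m=\Bigl\lceil\min\Bigl\{D^2,\ w\,\frac{3+\chi}{4+\chi}\Bigr\}\Bigr\rceil ,
$$
so that $w-m+1\ge w/(4+\chi)$. Let $j$ be the largest integer strictly below $\mu m-D$. Then $\mu-j/m\le(D+1)/m$. For $D_0$ large, both $j/m$ and $\mu+\Delta$ lie in $[\mu/4,(1+\mu)/2]$. We claim that
$$
\chi':=m\,\mathrm{kl}(j/m,\mu+\Delta)\le\chi+O(1).
$$

- If the minimum defining $m$ is $D^2$, the two arguments differ by at most $3/D$, so $\chi'=O(1)$.
- Otherwise $D^2\ge3w/4$, so $\chi\asymp\varepsilon D\gtrsim1$. The arguments then differ from $\mu-\varepsilon$ and $\mu$, respectively, by $O(\varepsilon/\chi)$. The partial derivatives of $\mathrm{kl}$ along the way are $O(\varepsilon)$. Hence $\chi'\le\chi+O(w\varepsilon^2/\chi)=\chi+O(1)$.

Zubkov and Serov (2013) prove that, for $1\le j<mp$ and a standard normal variable $\xi$,
$$
\mathbb P\{\mathrm{Bin}(m,p)\le j\}\ge\mathbb P\bigl\{\xi\ge\sqrt{2m\,\mathrm{kl}(j/m,p)}\bigr\}.
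$$
So the probability in (15) is at least a constant times $e^{-\chi}/\sqrt{1+\chi}$, and
$$
R\gtrsim\frac n{\varepsilon w}\cdot\frac{e^{-\chi}}{(1+\chi)^{3/2}} .
$$
If $\chi\le\log n$, this and (14) prove the theorem. If $\chi>\log n$, the second term of $P(w,\varepsilon)$ is at most $1/D_0$, and (14) suffices. ∎

## F Proof of Theorem 8

The bound (14) holds here too, by (13) with $m=n$ and $D=\varepsilon n$. For the remaining terms, the adversary uses a potential of its own.

**An equalizing adversary.** Let $\phi$ be convex and nondecreasing, and put
$$
G(y)=\frac{H(y)}{1+u(y)}-\bigl(\phi(y+\varepsilon)-\phi(y)\bigr).
$$
Let $x_t$ be a function of the collected rewards satisfying $x_t\ge y_t+\mu-X_{t,I_t}$, where $y_t=x_{t-1}-\varepsilon$.

Up to a stopping time $\tau\le n$, the adversary gives all alternatives one common Bernoulli reward with mean $\mu+\Delta_t$, where
$$
\Delta_t=\frac{H(y_t)}{1+u(y_t)}\in[0,1-\mu].
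$$
After $\tau$ all arms pay $\mu$.

If the learner plays the default, its expected regret to arm $1$ is $\Delta_t$, and $\phi(x_t)\ge\phi(y_t)$. If it plays an alternative, that regret is zero. By the equality case of (5), the conditional mean of $\phi(x_t)$ is then at least
$$
\phi(y_t)+H(y_t)-\Delta_tu(y_t)=\phi(y_t)+\Delta_t.
$$
In both cases the regret plus the change of potential has conditional mean at least $G(y_t)$. Thus
$$
\bar R_n\ge\mathbb E\Bigl[\phi(x_0)-\phi(x_\tau)+\sum_{t\le\tau}G(y_t)\Bigr]. \tag{16}
$$

For finite $B$, take $x_t$ to be the drawdown and $\tau=n$. Since $0\le x_t\le B=x_0$, every convex nondecreasing $\phi$ on $[-1,B+1]$ gives
$$
\bar R_n\ge n\inf\{G(y):-\varepsilon\le y\le B-\varepsilon\}. \tag{17}
$$
We use (17) three times and (16) once. Write $\theta=\theta_\varepsilon$.

**Case 1: large caps.** For a large constant $\Gamma$, define
$$
s(x)=e^{\theta(x-B)},\qquad \psi=\frac{s+s^2/2}{\theta\Gamma},\qquad c=\psi'(-1),\qquad\phi(x)=\psi(x)-cx .
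$$
Fix $y\le B$ and put $d=\psi(y+\varepsilon)-\psi(y)$. Since $M(\theta)=e^{\theta\varepsilon}$,
$$
H(y)-d=\frac{s(y)^2}{2\theta\Gamma}\bigl(M(2\theta)-M(\theta)^2\bigr)=\frac{s(y)^2\operatorname{Var}(e^{\theta\zeta})}{2\theta\Gamma}\gtrsim\frac{\varepsilon s(y)^2}\Gamma .
$$
On the other hand, $u(y)\,d\lesssim\varepsilon s(y)^2/\Gamma^2$. For $\Gamma$ large we get $H(y)\ge(1+u(y))d$, that is, $G(y)\ge c\varepsilon$. Hence, for every finite $B$,
$$
\bar R_n\gtrsim n\varepsilon e^{-\theta B}. \tag{18}
$$

**Case 2: small caps.** Let $h=\varepsilon(B+1)$ and suppose $h\le h_0$, a small constant. Take
$$
\lambda=\min\Bigl\{1,\ \frac{\log(1/h)}{2(B+1)}\Bigr\},\qquad\phi(x)=\frac{e^{\lambda(x+1)}}\lambda-x .
$$
With $k$ as in Appendix B, we have $H(y)=e^{\lambda(y+1)}k(\lambda)$ and $1+u(y)\le e^{\lambda(y+2)}$. Therefore
$$
G(y)\ge e^{-\lambda}k(\lambda)-\varepsilon e^{\lambda(B+1)}\ge\frac{k(\lambda)}e-\frac{\sqrt h}{B+1}\gtrsim\lambda .
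$$
The last step uses $k(\lambda)\gtrsim\lambda\ge1/(B+1)$ and the smallness of $h_0$. By (3), $\lambda\gtrsim\min\{1,\varepsilon r(\theta B)\}$.

If instead $h>h_0$, there are two possibilities. For $B\ge1$ we have $\theta B\gtrsim1$, so $r(\theta B)\lesssim e^{-\theta B}$. For $B<1$ we have $\varepsilon e^{-\theta B}\gtrsim1$. Using (18) for both, we conclude that always
$$
\bar R_n\gtrsim\min\{n,\ n\varepsilon r(\theta B)\}.
$$

**Case 3: the exact constant.** Assume (8) and fix $0<c<r(b)$. The solution of
$$
V'=(1+V)(c+V),\qquad V(0)=0,
$$
is smooth on $[0,F(c))$, and $\theta(B+2)\to b<F(c)$. So we may take $\phi'(x)=V(\theta(x+1))$ on $[-1,B+1]$.

Write $v=\phi'(y)$. Taylor's theorem gives, uniformly in $y$ and with constants that may depend on $b$ and $c$,
$$
u(y)=v+O(\theta),\qquad H(y)=\tfrac12\sigma^2\theta(1+v)(c+v)+O(\theta^2),
$$
$$
\phi(y+\varepsilon)-\phi(y)=\varepsilon v+O(\theta^2).
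$$
Since $\varepsilon=\sigma^2\theta/2+O(\theta^2)$, we have $G(y)=c\varepsilon+O(\varepsilon^2)$. Apply (17) and let $c$ increase to $r(b)$.

**Case 4: the start-up term.** Let $Z=\sqrt{\min\{\varepsilon n,1/\varepsilon\}}$. Then
$$
\log(1+\varepsilon n)\le\log(1+Z^2)+\log(1+\varepsilon^2n)\le\log(1+Z^2)+\varepsilon\sqrt n .
$$
By (14), it suffices to prove $\bar R_n\gtrsim\log(Z)/\varepsilon$ when $Z$ exceeds a large constant.

Let $z_t=\varepsilon t-S(0,t)\ge0$ be the uncapped budget. Let $\tau$ be the first round with $z_t>Z$, or $n$ if there is none. Apply (16) with $x_t=-z_t$ and
$$
\phi(x)=-\frac\nu\varepsilon\log(2-x),\qquad\nu=\frac{\sigma^2}{64}.
$$
Since $\varepsilon\le Z^{-2}$ and $Z$ is large, $\varepsilon(Z+2)\le\nu$. For $y=-z-\varepsilon$ with $0\le z\le Z$, we then have
$$
H(y)\ge\frac{\sigma^2\nu}{2\varepsilon(z+4)^2},\qquad1+u(y)\le\frac{2\nu}{\varepsilon(z+1)},\qquad\phi(y+\varepsilon)-\phi(y)\le\frac\nu{z+2}.
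$$
Because $8(z+1)(z+2)\ge(z+4)^2$, these give $G(y)\ge\nu/(z+2)$. Hence
$$
\bar R_n\ge\nu\,\mathbb E\Bigl[\frac{\log(1+z_\tau/2)}\varepsilon+\frac\tau{Z+2}\Bigr]\ge\nu\min\Bigl\{\frac{\log(1+Z/2)}\varepsilon,\ \frac n{Z+2}\Bigr\}\gtrsim\frac{\log Z}\varepsilon,
$$
where the last step uses $n\ge Z^2/\varepsilon$.

The largest of the bounds from (14) and Cases 2 and 4 is at least a constant times the right-hand side of (9). ∎
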